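# Lower and Upper Bounds for a Symmetric Multiple Depot, Multiple Travelling Salesman Problem from One Spanning Tree

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Rathinam and Sengupta proved two bounds for routing $k$ vehicles from $k$ depots through $n\ge k$ destinations to $k$ interchangeable terminals, with symmetric costs. Their Held-Karp bound equals the value of the LP relaxation, and metric instances admit a 2-approximation in $O((n+2k)^6)$ steps. Both results depend on a constrained forest, which they treat with the matroid intersection polytope theorem and a weighted matroid intersection algorithm. This paper proves both results without invoking either tool. Once a suitable price is put on each depot and destination, an optimal constrained forest is an ordinary minimum spanning tree of the graph with its depots merged. Shortest paths find the prices in $O((n+k)^4)$ steps, and the same prices prove that the forest polytope is integral.**

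## I. Introduction

Suppose a team of unmanned aerial vehicles has to inspect a set of sites. Each vehicle leaves its own depot, inspects at least one site, and lands at a terminal that no other vehicle uses. Minimizing the total travel cost is NP-hard even for one vehicle, so a planner faces two questions:

i. Can routes within a constant factor of the optimum be found quickly?

ii. Can a strong lower bound on the optimum be computed quickly?

For the single Travelling Salesman Problem (TSP), spanning trees answer both. With metric costs, doubling a minimum spanning tree gives a 2-approximation, that is, a tour costing at most twice the optimum. With arbitrary symmetric costs, Held and Karp [3] put penalties on the vertices and showed that the best resulting tree bound equals the value of the LP relaxation.

Rathinam and Sengupta [1] extended both answers to several depots and terminals (see also [2], [4]). The variants with closed tours [5] or prescribed depot-terminal pairs [6] are different problems and are not treated here. In [1] the spanning tree is replaced by a forest with one depot and one terminal in each tree. This forest is encoded in two matroids. Integrality of its polytope is then taken from Edmonds' theorem [7], and the algorithm from Lawler [8]. The shortest complete version of that route known to us applies Frank's weight splitting method [9] to two graphic matroids. It maintains two weightings of the edges, two optimality conditions and two kinds of exchange.

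The proof given here replaces the second matroid by a count. A tree has one more vertex than it has edges. Hence it contains exactly one terminal if and only if its edges can be matched one-to-one with its non-terminal vertices, each edge to one of its own ends. This condition can be enforced by a price on each such vertex. One spanning tree, one weighting and one kind of exchange remain.

The contributions are the following:

- A self-contained proof of all three theorems in the body of [1]. These are integrality of the forest polytope, the 2-approximation for metric costs, and the Held-Karp equality for arbitrary symmetric costs. The running time bound improves to $O((n+k)^4)$.
- A formula, equation (7), for the cost of the optimal forest in terms of vertex prices and one minimum spanning tree.

The only outside facts used are the cycle rule for minimum spanning trees, the usual spanning tree and shortest path algorithms, Euler trails and LP duality [10].

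Several ideas are borrowed. Assigning each tree edge to its end farther from a root is the usual way of describing arborescences. The price update in Lemma VI.3 is the Hungarian method [11], with the no-shortcut argument familiar from matroid intersection [9], [10]. The closest earlier algorithm is that of Brezovec, Cornuéjols and Glover [12] for matroid bases under partition constraints. The threshold argument in Lemma VI.2 is the standard analysis of the greedy algorithm [13]. The deductions in Sections III and IV follow [1] and [3]. What we have not seen elsewhere is the reduction of this forest problem to vertex prices, and their use as a certificate for the LP of [1].

## II. Formulation of the Multiple Depot, Multiple TSP

Let $V$ be a set of $n$ destinations, $S$ a set of $k$ depots and $F$ a set of $k$ terminals, where $1\le k\le n$. Put $N=n+k$. The graph $G$ has vertex set $S\cup V\cup F$, and its edge set $E$ consists of all pairs with at least one end in $V$. Each undirected edge $e$ has a real cost $C_e$. A *step* is an arithmetic operation or a comparison.

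For $x\in\mathbb R^E$, write $C(x)=\sum_e C_ex_e$ and $x(E')=\sum_{e\in E'}x_e$. Let $\deg_x(i)$ be the sum of $x$ over the edges at $i$, and let $E[U]$ be the set of edges with both ends in $U$. Edge sets are identified with their incidence vectors. Let $Q$ be the polytope of all $x\ge0$ satisfying

$$x(E)=N,\tag{1}$$

$$x(E[U])\le |U|-\max\{1,\ |U\cap S|,\ |U\cap F|\}\quad\text{for every nonempty vertex set }U.\tag{2}$$

This is the system $A_2x\le B_2,\ x\ge0$ of [1]. There, a root $r$ is joined to $S$ and a root $r'$ to $F$ by edges whose variables are fixed at 1. The cycle elimination constraints for $U$, $U\cup\{r\}$ and $U\cup\{r'\}$ then give the three terms in (2).

A *constrained forest* is a spanning forest of $G$ in which every tree contains exactly one depot and exactly one terminal.

**Lemma II.1:** The integer points of $Q$ are the constrained forests.

*Proof:* A constrained forest has $k$ trees and hence $N$ edges. Its restriction to $U$ has at least $\max\{1,|U\cap S|,|U\cap F|\}$ trees, which gives (2).

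Conversely, (2) forces an integer point of $Q$ to be a 0/1 vector with no cycle and no path joining two depots or two terminals. By (1) it has $k$ trees, so each has one depot and one terminal. ■

The feasible route plans are the constrained forests whose trees are depot-terminal paths, that is, those satisfying

$$\deg_x(i)=b_i\quad\text{for all }i,\qquad\text{where } b_i=2\text{ on }V\text{ and } b_i=1\text{ on }S\cup F.\tag{3}$$

Such plans exist because $k\le n$.

**Problem II.1 (routing):** Minimize $C(x)$ over the integer points of $Q$ that satisfy (3). Denote the optimum by $C_{opt}$, and the optimum without the integrality requirement by $C_{lp}$.

**Problem II.2 (constrained forest):** Minimize $C(x)$ over all integer points of $Q$. Denote the optimum by $C_f$.

Both bounds follow from the next theorem, which is proved in the appendix.

**Theorem II.1:** For arbitrary real costs, one can find in $O(N^4)$ steps a constrained forest $T$ with $C(T)\le C(x)$ for all $x\in Q$. Consequently $C_f=\min_{x\in Q}C(x)$, and every vertex of $Q$ is integral.

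In [1] the optimal solutions over $Q$ are said to be integral. This must be read as a statement about vertices, since the average of two optimal forests is also optimal.

## III. Upper Bounds

Routes are obtained by tree doubling.

i. Find an optimal constrained forest by Theorem II.1.

ii. In each tree, double every edge that is not on the path from its depot $s$ to its terminal $f$. Only $s$ and $f$ now have odd degree, so there is an Euler trail from $s$ to $f$.

iii. In each trail, skip the interior visits to $s$ and $f$. Then skip all but the first visit to each destination.

**Theorem III.1:** If the costs are nonnegative and satisfy the triangle inequality, this algorithm returns a feasible solution of Problem II.1 of cost at most $2C_{lp}\le 2C_{opt}$. It takes $O((n+k)^4)$ steps.

*Proof:* The trees partition the vertices. Each contains a destination, since no depot is adjacent to a terminal. The resulting paths are therefore feasible.

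The trails cost at most $2C_f$ in total. Each skip replaces two consecutive edges by one edge of $G$ or by none, so it does not increase the cost. By Theorem II.1, $C_f\le C_{lp}\le C_{opt}$. Steps ii and iii take linear time. ■

## IV. Lower Bounds

Give each vertex $i$ a real penalty $\pi_i$ and define

$$L(x,\pi)=C(x)+\sum_i\pi_i\bigl(\deg_x(i)-b_i\bigr),\qquad w(\pi)=\min_{T\text{ a constrained forest}}L(T,\pi).\tag{4}$$

**Theorem IV.1:** For arbitrary real costs, each $w(\pi)$ can be computed in $O((n+k)^4)$ steps, and

$$\max_\pi w(\pi)=C_{lp}\le C_{opt}.$$

*Proof:* Up to a constant, $L(x,\pi)$ is the cost of $x$ under the edge costs $C_{ij}+\pi_i+\pi_j$. Theorem II.1 therefore gives the running time and shows that $w(\pi)=\min_{x\in Q}L(x,\pi)$. Substituting an optimal solution of the LP relaxation gives $w(\pi)\le C_{lp}$.

Write $Q=\{x:Ax\le\beta\}$, and write (3) as $Dx=b$. The relaxation is feasible and bounded. LP duality thus provides $\pi$ and $y\ge0$ with

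$$C+D^T\pi+A^Ty=0,\qquad C_{lp}=-\pi^Tb-y^T\beta.$$

For this $\pi$ and every $x\in Q$ we have $L(x,\pi)=-\pi^Tb-y^TAx\ge C_{lp}$. Hence $w(\pi)=C_{lp}$. ■

## V. Conclusions

The bounds of [1] follow from one minimum spanning tree and $n+k$ vertex prices. The tree supplies the routes in the metric case. For arbitrary symmetric costs, the prices show that no fractional forest is cheaper than the tree, and this yields the Held-Karp equality.

## VI. Appendix

### A. Spanning Trees and Vertex Prices

Let $T$ be a spanning tree of a multigraph with edge weights $W$. A *swap* is a pair $(t,e)$ in which $e\notin T$ and $t$ lies on the path of $T$ between the ends of $e$. Its *length* is $W(e)-W(t)$. The *cycle rule* says that $T$ has minimum weight if and only if no swap has negative length.

Call the $N$ vertices of $S\cup V$ *owners*. Replace each edge of $G$ by one copy for each of its ends in $S\cup V$, and let that end own the copy. Then merge the depots into one vertex, keeping the ownership labels. The resulting multigraph $H$ has $N+1$ vertices, so its spanning trees have $N$ edges. A spanning tree is *balanced* if every owner owns exactly one of its edges.

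**Lemma VI.1:** The edge sets of $G$ that underlie balanced trees are exactly the constrained forests.

*Proof:* The spanning trees of $H$ are the spanning forests of $G$ with one depot per tree, together with a choice of owner for each edge. In the balanced case, a tree of this forest with $m$ vertices has $m-1$ edges, hence $m-1$ owners, hence exactly one terminal.

Conversely, a constrained forest becomes balanced when each edge is given to its end farther from the terminal of its tree. ■

Give each owner $a$ a real *price* $p_a$. The copy of $e$ owned by $a$ receives the weight $W=C_e+p_a$. Let $\tau(p)$ be the minimum weight of a spanning tree of $H$.

**Lemma VI.2:** For all prices $p$ and all $x\in Q$, we have $C(x)\ge\tau(p)-\sum_a p_a$.

*Proof:* Let $q_e$ be the least price of a non-terminal end of $e$, so that the lightest copy of $e$ weighs $C_e+q_e$. It suffices to prove

$$\sum_e q_ex_e\le\sum_a p_a,\tag{5}$$

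$$\tau(p)\le\sum_e(C_e+q_e)x_e.\tag{6}$$

Write $\tau(p)=\sum_{t\in T}W(t)$ for a minimum spanning tree $T$. Each of the four sums then adds up values with nonnegative masses, either $x_e$ or 1, and by (1) the total mass is always $N$. So it is enough to show that, above every threshold $\theta$, the left side has no more mass than the right side. Integrating over $\theta$ then gives the inequality.

For (5), the edges with $q_e>\theta$ form $E[U]$, where $U=F\cup\{a:p_a>\theta\}$. By (2) their mass is at most $|U|-k$, which is the number of prices above $\theta$.

For (6), call the edges of $H$ of weight at most $\theta$ *light*. Consider a component of the light edges, with $m$ vertices. By the cycle rule it contains $m-1$ light edges of $T$. By (2), the edges of $G$ inside it have mass at most $m-1$. Here we use the term $|U\cap S|=k$ if the component contains the merged depots, and the term 1 otherwise. Summing over the components, the right side of (6) has no more mass at or below $\theta$ than the left side. The totals are equal, so the reverse holds above $\theta$. ■

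### B. Proof of Theorem II.1

**Lemma VI.3:** In $O(N^4)$ steps one can find prices $p$ and a balanced tree of weight $\tau(p)$.

*Proof:* Start with $p=0$ and any minimum spanning tree $T$ of $H$. Call an owner *poor* if it owns no edge of $T$, and *rich* if it owns at least two. Unless $T$ is balanced, there are owners of both kinds. The following round reduces the number of poor owners by one and ends with a minimum spanning tree for the new prices.

*i. Find a path.* For each swap $(t,e)$, draw an arc of the same length from the owner of $t$ to the owner of $e$. All lengths are nonnegative by the cycle rule.

Let $Z$ consist of the rich owners and all owners reachable from them. Suppose that $Z$ contains no poor owner. Then $Z$ owns more than $|Z|$ edges of $T$, so the remaining edges form a forest $T'$ with fewer than $N-|Z|$ edges. Since no arc leaves $Z$, the forest $T'$ connects the ends of every edge owned outside $Z$. No forest of such edges can therefore be larger than $T'$. But a balanced tree exists by Lemma VI.1, and it contains $N-|Z|$ such edges. This is a contradiction.

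We can thus choose a path $a_0,\dots,a_m$ from a rich owner to a poor owner. Take one of least length $\lambda$ and, subject to this, with fewest arcs. Let $(t_i,e_i)$ be the swap on its arc from $a_{i-1}$ to $a_i$.

*ii. Change the prices.* Let $d(a)$ be the smaller of $\lambda$ and the distance from the set of rich owners to $a$. Lower each price $p_a$ by $d(a)$. An arc from $a$ to $a'$ of length $\ell$ now has length

$$\ell+d(a)-d(a')\ge0,$$

so $T$ is still minimum. The arcs of the chosen path now have length zero. No arc from $a_i$ to $a_j$ with $j\ge i+2$ has length zero, since it would have given a path of length $\lambda$ with fewer arcs.

*iii. Make the swaps.* The edges $t_i$ have distinct owners, and so do the edges $e_i$. Replace each $t_i$ by $e_i$, in order of decreasing new weight $W(t_i)=W(e_i)$, breaking ties by increasing $i$.

When the turn of $(t_j,e_j)$ comes, the path of $T$ between the ends of $e_j$ is still intact. To see this, suppose that an edge $t_i$ removed earlier lay on it. Then $(t_i,e_j)$ is a swap of $T$, of length $W(t_j)-W(t_i)\le0$. This length must be zero, so $i<j$ by the tie rule. We obtain an arc of length zero from $a_{i-1}$ to $a_j$, which step ii excludes.

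Every replacement therefore gives a spanning tree of the same weight. In total, the rich owner $a_0$ loses one edge, the poor owner $a_m$ gains one, and all other counts are unchanged.

There are at most $N$ rounds. The graph $H$ has $O(N^2)$ edges, so a round has $O(N^3)$ swaps. Listing them, keeping a shortest arc for each ordered pair of owners, and running Dijkstra's algorithm with ties broken by the number of arcs takes $O(N^3)$ steps. ■

*Proof of Theorem II.1:* Take $p$ and $T$ from Lemma VI.3. By Lemma VI.1, $T$ is a constrained forest. Its weight includes every price exactly once, so Lemma VI.2 gives

$$C(T)=\tau(p)-\sum_a p_a\le C(x)\qquad\text{for all }x\in Q.$$

Since $T\in Q$, it follows that $C_f=\min_{x\in Q}C(x)$. Each vertex of $Q$ is the unique minimizer of some linear cost, and is therefore a constrained forest. ■

Lemmas VI.2 and VI.3 also give the formula announced in the introduction:

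$$C_f=\max_{p\in\mathbb R^{S\cup V}}\Bigl[\tau(p)-\sum_{a\in S\cup V}p_a\Bigr].\tag{7}$$

Here $\tau(p)$ is the weight of a minimum spanning tree of $G$ with its depots merged, under the weights $C_{ij}+\min(p_i,p_j)$, where $p$ is read as $+\infty$ on $F$.
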